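# The second-order term in maximizing a submodular set function subject to a knapsack constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\alpha(n,N)$ be the best expected performance guarantee of a randomized algorithm that maximizes a nondecreasing submodular function on $n$ elements subject to a knapsack constraint, using $N$ function values. We prove that $\alpha(n,N)=1-e^{-1}+\Theta(\sqrt{\ln N/n})$ for large $n$ and $n^7\le N\le 2^n$. The guarantee $1-e^{-1}+\varepsilon$ is attained with $2^{O(\varepsilon^2n)}n^{O(1)}$ operations in total. When $N$ is superpolynomial and $\ln N\le n^{1/20}$, we also determine the leading constant, which is approximately $0.62$. The algorithm attaining this constant uses exponential time outside the function evaluations.

*Keywords:* Submodular function; Approximation algorithm; Query complexity

## 1. Introduction

Given a ground set $I$ of $n$ elements, nonnegative costs $c_j$ and a budget $B$, write $c(S)=\sum_{j\in S}c_j$. We study the problem

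$$\max_{S\subseteq I}\{f(S):c(S)\le B\},\tag{1}$$

where $f$ is nonnegative, nondecreasing and submodular, and is accessible only through its values. A randomized algorithm has *performance guarantee* $\alpha$ if it always returns a feasible set, and the expected value of this set is at least $\alpha$ times the optimum. We denote by $\alpha(n,N)$ the supremum of the guarantees of algorithms that compute at most $N$ function values.

For unit costs and budget $k$, the greedy algorithm has guarantee $1-(1-1/k)^k$ [14]. Sviridenko [16], following Khuller et al. [10], obtains $1-e^{-1}$ for problem (1) with $O(n^5)$ function values. This number was reduced to $O(n^4)$ [6,11] and recently to $O(n^2)$ by Jiang et al. [9]. No larger constant is achievable with polynomially many values [13], or in polynomial time for coverage functions unless $P=NP$ [3].

The algorithm of [16] uses the partial enumeration of Sahni [15]. For linear functions, more enumeration gives a better guarantee. Nemhauser and Wolsey [13] ask how much additional function values can buy for submodular functions, and answer the question for unit costs and fixed $k$. With polynomially many values, their margin over $1-e^{-1}$ is of order $1/k$. For unit costs and large $k$, a margin of order $k/n$ is available [5,7]. Together these results suggest a margin of order $n^{-1/2}$ in the unit-cost case. We know of no matching bounds in terms of $n$ and $N$, even in that case.

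In this note, we show that for all sufficiently large $n$ and $n^7\le N\le2^n$,

$$\alpha(n,N)=1-e^{-1}+\Theta\big(\sqrt{\ln N/n}\big).\tag{2}$$

The algorithm behind (2) is a randomized greedy algorithm. In polynomial time it gives $1-e^{-1}+\Omega(\sqrt{\ln n/n})$, and this order is best possible.

We also find the constant in (2). For $p\ge m>0$, let $D(p,m)=p\ln(p/m)-p+m$, and let $\psi(m)>m$ be the root of $D(\psi(m),m)=1$. Since $D(p,m)=\max_\lambda\{\lambda p-(e^\lambda-1)m\}$, we have

$$\psi(m)=\min_{\lambda>0}\frac{1+(e^\lambda-1)m}{\lambda}.\tag{3}$$

Thus $\psi$ is increasing and concave, and $\psi(m)\ge\sqrt{2m}$. Define

$$\beta=\inf_{\mu>0}\ \mu^{-1/2}\int_0^1\psi(\mu\tau)\,d\tau>0.\tag{4}$$

Numerical integration gives $\beta\approx1.69$. We prove that if $\ln N/\ln n\to\infty$ and $\ln N\le n^{1/20}$, then

$$\alpha(n,N)=1-e^{-1}+\Big(\frac\beta e+o(1)\Big)\sqrt{\frac{\ln N}{n}}.\tag{5}$$

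The hard instances have unit costs. Hence, in this range, general costs do not affect even the second-order term of the worst-case guarantee. We do not determine the constant outside this range, and we do not know whether it can be attained with total running time close to $N$.

Formula (2) follows from Theorems 1 and 3, and formula (5) from Theorems 2 and 3. We use several known ideas: the enumeration of triples [16], random choice among good elements [2], comparing a marginal value with $1-e^{-c_j}$ [9], elimination of candidate solutions as in the halving algorithm [12], and the truncated second moment method (see [1]). The hard instances hide an optimal set, as in [4,13,17].

## 2. Partial enumeration

We reduce (1) to an auxiliary problem. Its data are at most $n$ elements with costs in $(0,1]$, a nondecreasing submodular function $g$ with $g(\emptyset)=0$, and a number $V>0$. The data are *valid* if some set $O$ satisfies $c(O)\le1$ and $g(O)\ge V$.

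Let $r(S)=V-g(S)$. The *lead* of $S$ is

$$\Lambda(S)=\ln(V/r(S))-c(S),$$

with $\Lambda(S)=\infty$ if $r(S)\le0$. For $r(S)>0$, the *surplus* of $j\notin S$ is

$$s_j=s_j(S)=\frac{g(S\cup\{j\})-g(S)}{c_j\,r(S)}-1\ge-1.$$

Adding $j$ multiplies $r$ by $1-c_j(1+s_j)$. Therefore

$$\Lambda(S\cup\{j\})\ge\Lambda(S)+c_js_j.\tag{6}$$

We say that $S$ *refutes* a set $T$ if the inequality

$$\sum_{j\in T\setminus S}c_j(1+s_j)\ge1\tag{7}$$

fails. By monotonicity and submodularity, $O$ is never refuted.

All sets are built one element at a time. A set is *admissible* if its cost before the last addition was at most 1. An *$A$-procedure* finds, on valid data, an admissible set of lead at least $A$ with probability at least $1-1/n$. On other data it may give up, but it must obey the same bound on its work.

**Lemma 1.** *Let $0<A\le0.09$. Using $O(n^4\ln n)$ calls of an $A$-procedure and $O(n^6\ln n)$ further function values, we can obtain the guarantee $1-e^{-1-A}-2/n$ for problem (1).*

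**Proof.** We put all elements of zero cost into every solution, so we may assume that costs are positive. We examine all feasible sets of at most three elements. Suppose that an optimal set $S^*$ is larger, and let $Y$ consist of its first three elements in greedy order. By submodularity, every $j\in S^*\setminus Y$ satisfies

$$f(Y\cup\{j\})-f(Y)\le f(Y)/3.\tag{8}$$

This is inequality (5) of [16].

We try every feasible triple as $Y$. We keep the elements outside $Y$ that satisfy (8) and cost at most $B-c(Y)$, divide their costs by $B-c(Y)$, and put $g(S)=f(Y\cup S)-f(Y)$. Let $v$ be the largest singleton value of $g$. For the correct triple, $O=S^*\setminus Y$ satisfies $v\le g(O)\le nv$. If $v=0$, then $Y$ is optimal. Otherwise we try all $V=v(1+1/n)^i\le nv$, $i\ge0$. One of these numbers lies between $(1-1/n)g(O)$ and $g(O)$.

Suppose that the procedure succeeds for this choice and returns $S$. While $c(S)<1$ and $r(S)>0$, we add an element of largest surplus. This surplus is nonnegative by (7) for $O$, so the lead does not decrease. We end with an admissible set satisfying $r(S)\le e^{-1-A}V$.

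Removing its last element and adding $Y$ gives a feasible set. By (8), its value is at least

$$\tfrac23f(Y)+(1-e^{-1-A})V\ge(1-e^{-1-A}-1/n)f(S^*),$$

where we used $e^{-1-A}\ge1/3$. We output the best set found. Failure of the procedure lowers the guarantee by at most $1/n$. ∎

Both of our procedures have a parameter $\eta>0$. An element $j\notin S$ is *strong* if

$$r(S\cup\{j\})\le e^{-(1+\eta)c_j}r(S).$$

Adding it increases the lead by at least $\eta c_j$. The set $S$ is *closed* if $r(S)>0$ and no element is strong. Given a second parameter $\kappa$, an element $j\notin S$ is *acceptable* if $s_j\ge-\kappa$.

**Lemma 2.** *Let $\eta\le\kappa\le1/5$, let $S$ be closed, and let $X$ be the set of acceptable elements. Then $s_j<\eta$ for all $j\notin S$, and $c_j\le5\kappa$ for $j\in X$. If $c(T)\le1$ and $S$ does not refute $T$, then*

$$c(T\cap S)\le\sum_{j\in T\cap X}c_js_j\le\eta,\qquad c(T\cap X)\ge1-\eta/\kappa.\tag{9}$$

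**Proof.** Put $z=(1+\eta)c_j$. Since $j$ is not strong,

$$c_j(1+s_j)<1-e^{-z}\le\frac{z}{1+z/2}.$$

This gives $s_j<\eta$. For $j\in X$ it also gives $c_j\le z\le2(\eta+\kappa)/(1-\kappa)\le5\kappa$.

By (7),

$$\eta\ge\sum_{j\in T\cap X}c_js_j\ge1-c(T\setminus S)+\kappa\,c\big(T\setminus(S\cup X)\big).$$

The last expression is at least $c(T\cap S)$, and also at least $\kappa(1-c(T\cap X))$. ∎

## 3. A randomized greedy algorithm and its analysis

Let $n^{-1/2}\le\eta\le1/300$, $\kappa=2\eta$ and $\lambda=400\eta n$. A *run* starts with $S=\emptyset$ and repeats the following step until $c(S)\ge1$ or $r(S)\le0$.

If there is a strong element, add it. Otherwise, add an acceptable element $j$, chosen with probability proportional to $1/(1+\lambda c_j)$. If there is no acceptable element, give up.

The procedure makes $\lceil2e^{4400\eta^2n}\ln n\rceil$ independent runs and returns the final set of largest lead. Each run takes $O(n^2)$ operations. We count a function value, a random choice, or an arithmetic operation (including an exponential) as one operation.

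**Theorem 1.** *For every $0<\varepsilon\le e^{-1}$, the guarantee $1-e^{-1}+\varepsilon$ for problem (1) is attained by a randomized algorithm with $2^{O(\varepsilon^2n)}n^{O(1)}$ operations. Moreover, for large $n$ and $n^7\le N\le2^n$,*

$$\alpha(n,N)\ge1-e^{-1}+\Omega\big(\sqrt{\ln N/n}\big).$$

**Proof.** Consider one run on valid data. By (9), every closed set satisfies $c(O\cap X)\ge1/2$, so the run does not give up.

Let $u$ and $y$ be the total costs of the randomly chosen elements inside and outside $O$, respectively. Before each random choice we have $u\le\eta$ by (9), and the chosen element costs at most $10\eta$. Hence $u\le11\eta$ throughout.

Put $\nu=\lambda^2/(4n)$ and $W=e^{\lambda u-\nu y}$. Since $e^z-1\ge z(1+z)/2$ for $z\ge0$, at every closed set we have

$$\sum_{j\in X\cap O}\frac{e^{\lambda c_j}-1}{1+\lambda c_j}\ \ge\ \frac\lambda4\ =\ \frac{n\nu}{\lambda}\ \ge\ \sum_{j\in X\setminus O}\frac{1-e^{-\nu c_j}}{1+\lambda c_j}.$$

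Thus $W$ is a submartingale. At the end of the run,

$$1\le\mathbb EW\le e^{11\lambda\eta}\big(\Pr[y\le1/8]+e^{-\nu/8}\big).$$

It follows that

$$\Pr[y\le1/8]\ge e^{-4400\eta^2n}-e^{-5000\eta^2n}\ge\tfrac12e^{-4400\eta^2n}.$$

If $y\le1/8$, then $u+y\le1/6$. The final set is admissible, and by (6) its lead is at least

$$\eta(1-u-y)-2\eta(u+y)\ge\eta/2.$$

We therefore have an $(\eta/2)$-procedure. Lemma 1 gives the guarantee $1-e^{-1}+\eta/6-2/n$ with $O(n^6(\ln n)^2e^{4400\eta^2n})$ operations.

For the first assertion, take $\eta=18\max\{\varepsilon,n^{-1/2}\}$. If this exceeds $1/300$, complete enumeration is within the stated bound. For the second assertion, take $\eta=\sqrt{\ln N/n}/300$. ∎

## 4. An asymptotically optimal algorithm and its analysis

By (9), a set that contains part of $O$ forces a surplus on the rest of $O$. The previous algorithm waits for a run in which this happens. The next one keeps a list of possible optimal sets. It shortens the list until the surplus appears in a typical run.

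Fix $0<\delta<1/16$. Let $L=L(n)$ satisfy $L/\ln n\to\infty$ and $L\le n^{1/20}$. Put

$$\varepsilon=\sqrt{L/n},\qquad A=(1-16\delta)\beta\varepsilon,\qquad \eta=(\beta+2)\varepsilon/\delta,\qquad\kappa=\eta/\delta,$$

$$\rho=L^{-2},\qquad\omega=e^{-(1+2\delta)L},\qquad q=e^{-(1+3\delta)L}.$$

In this section $n$ is large. Asymptotic estimates may depend on $\delta$, but are uniform over the data and the list.

The procedure maintains a family $\mathcal F$, initially consisting of all sets of cost at most 1. It works in *rounds*, each of which builds a set starting from $\emptyset$. If a round finds an admissible set of lead at least $A$, the procedure returns it. Otherwise, it deletes from $\mathcal F$ every set refuted by a closed set met in the round. It gives up if $\mathcal F$ becomes empty or after $\lceil2n/q\rceil$ rounds. There are two kinds of rounds.

*First kind.* Suppose that for some $T_0\in\mathcal F$ the family

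$$\mathcal F'=\{T\in\mathcal F:c(T\cap T_0)\ge\rho\}$$

has at least $\omega|\mathcal F|$ members. Let $x'_j$ be the fraction of its members containing $j$, and let $J=\{j\in T_0:x'_j\ge\rho/2\}$. Add strong elements whenever possible. At a closed set $S$, stop if $S$ refutes at least an $\varepsilon$ fraction of $\mathcal F'$. Otherwise, add an element of $J\setminus S$ of largest surplus. Also stop when $c(S)\ge1$ or $r(S)\le0$.

*Second kind.* Suppose that there is no such $T_0$. Let $x_j$ be the fraction of members of $\mathcal F$ containing $j$. Add strong elements, in a fixed order of preference, until $S$ is closed. During the time interval $[0,1-2\delta]$, each element $j$ is *offered* at the points of an independent Poisson process of rate $x_j$. An offered element is added if it is acceptable. Strong elements are then added until $S$ is closed again. The round *halts* early if, after any single addition, $\Lambda(S)\ge A$ or $c(S)>1$.

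A round needs $O(n^2)$ function values, since all surpluses at a given set are determined by $O(n)$ values.

**Theorem 2.** *If $\ln N/\ln n\to\infty$ and $\ln N\le n^{1/20}$, then*

$$\alpha(n,N)\ge1-e^{-1}+(\beta/e-o(1))\sqrt{\ln N/n}.$$

**Proof.** Define the *progress* of a round to be 1 if it finds the required set. Otherwise, the progress is the fraction of $\mathcal F$ that it refutes. Lemmas 3 and 4 below show that the expected progress is always at least $q$.

Let $\Phi=|\mathcal F|$ before success, and $\Phi=0$ afterwards. Each round multiplies $\mathbb E\Phi$ by at most $1-q$. On valid data $O$ stays in $\mathcal F$, so $\Phi\ge1$ before success. The failure probability is therefore at most $2^ne^{-2n}\le1/n$.

Lemma 1 now gives the guarantee $1-e^{-1-A}-2/n$ with $n^{O(1)}e^{(1+3\delta)L}$ function values. Take $L=\ln N/(1+4\delta)$. As $\delta$ is arbitrarily small, the theorem follows. ∎

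**Lemma 3.** *A round of the first kind has progress at least $q$.*

**Proof.** If the round stops at a closed set that refutes an $\varepsilon$ fraction of $\mathcal F'$, its progress is at least $\varepsilon\omega\ge q$.

Consider a closed set $S$ at which the round continues. By (7) and (9), every unrefuted $T\in\mathcal F'$ satisfies

$$c(T\cap S)\le\eta,\qquad\sum_{j\in T\setminus S}c_j(\eta-s_j)\le\eta.$$

For a refuted $T$, both quantities are at most 2. Averaging over $\mathcal F'$ and using $2\varepsilon\le\eta$, we get

$$\sum_{j\in S}x'_jc_j\le2\eta,\qquad\sum_{j\notin S}x'_jc_j(\eta-s_j)\le2\eta.\tag{10}$$

All terms in these sums are nonnegative.

Put $\kappa'=16\eta/\rho^2$. Then $(\kappa')^2/\varepsilon=O(L^{17/2}n^{-1/2})=o(1)$.

Since $\sum_{j\in T_0}x'_jc_j\ge\rho$, we have $c(J)\ge\rho/2$. The first inequality in (10) gives $c(J\cap S)\le4\eta/\rho\le\rho/4$. Thus $c(J\setminus S)\ge\rho/4$. The second inequality then shows that the chosen element has surplus at least $-\kappa'$. By Lemma 2, applied with $\kappa'$, its cost is at most $5\kappa'$.

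Consequently, the elements added at closed sets have total cost at most $4\eta/\rho+5\kappa'\le6\kappa'$. If the round reaches $c(S)\ge1$ or $r(S)\le0$, then $S$ is admissible and

$$\Lambda(S)\ge\eta(1-6\kappa')-6(\kappa')^2=\eta-o(\varepsilon)\ge A.\qquad∎$$

**Lemma 4.** *A round of the second kind has expected progress at least $q$.*

**Proof.** Suppose the contrary. Then the probability of success and the expected refuted fraction are both less than $q$.

Put $m_j=c_jx_j$, so that $\sum_jm_j\le1$. Let $\sigma_j(t)$ be the surplus of $j$ at time $t$ if the round has not halted and $j$ is acceptable. Otherwise let $\sigma_j(t)=0$. Thus $|\sigma_j(t)|\le\kappa$. Define

$$d(t)=\sum_jm_j\sigma_j(t).$$

We derive incompatible upper and lower bounds on $\mathbb E\int_0^{1-2\delta}d(t)\,dt$.

*Step 1: the upper bound.* The number $d(t)$ is the average of $\sum_{j\in T}c_j\sigma_j(t)$ over $T\in\mathcal F$. If $\xi$ is the fraction refuted during the round, then (9) gives

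$$d(t)\ge-\kappa\xi\quad\text{for all }t,\qquad\mathbb E\xi<q.\tag{11}$$

Let $\Gamma(t)$ be the sum of $c_js_j$ over the offers accepted by time $t$. Then $\Gamma(t)-\int_0^td$ is a martingale. Acceptable elements cost at most $5\kappa$, so its variance is at most $5\kappa^3=o(\varepsilon^2)$. By Doob's inequality, this martingale is uniformly $o(\varepsilon)$ with probability $1-o(1)$. Together with (11), this shows that $\Gamma\ge-\varepsilon$ throughout the round with probability $1-o(1)$.

Similarly, the total cost of accepted offers is the sum of a quantity at most $1-2\delta$ and a martingale of variance at most $5\kappa$. It is therefore at most $1-\delta$ with probability $1-o(1)$.

Suppose that these events hold and $c(S)$ exceeds 1. Then the strong elements have total cost greater than $\delta$. Hence $\Lambda(S)\ge\eta\delta-\varepsilon\ge A$, and the round succeeds. Since success has probability less than $q$,

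$$\Pr[\text{the round halts early}]=o(1).\tag{12}$$

If the round does not halt early, then $\Gamma\le\Lambda<A$ at its end. Using $|d|\le\kappa=O(\varepsilon)$ on the exceptional events, we obtain

$$\mathbb E\int_0^{1-2\delta}d(t)\,dt\le A+o(\varepsilon).\tag{13}$$

By (12), the deterministic initial phase reaches a closed set. This set refutes less than a $q$ fraction of $\mathcal F$. By (9), every other member has cost at least $1-\delta$. Thus

$$\sum_jm_j\ge1-2\delta.\tag{14}$$

*Step 2: target frequencies.* Suppose that $nm_j>1/3$. By (4) and the inequality $2\sqrt z+1/z\ge3$,

$$\int_0^1Lc_j\,\psi\Big(\frac{\tau x_j}{Lc_j}\Big)d\tau\ \ge\ \beta\varepsilon\sqrt{nm_j}\ \ge\ \beta\varepsilon\Big(\frac32-\frac1{2nm_j}\Big).$$

Choose $\theta_j\in(0,1]$ so that the function

$$b_j(\tau)=\theta_jLc_j\,\psi\Big(\frac{\tau x_j}{Lc_j}\Big)$$

has integral equal to the right-hand side. If $nm_j\le1/3$, put $b_j=0$.

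Each $b_j$ is nonnegative, nondecreasing and concave, so it is at most twice its integral. Using also (14), we get

$$b_j(\tau)\le3\beta\varepsilon,\qquad\sum_jm_j\int_0^1b_j\ \ge\ \beta\varepsilon\Big(\frac32\sum_jm_j-\frac12\Big)\ \ge\ (1-3\delta)\beta\varepsilon.\tag{15}$$

*Step 3: a change of measure.* Fix $\tau\in[\delta,1-2\delta]$. All estimates below are uniform in $\tau$.

Let $P$ be the law of the offers during $[0,\tau]$. For $T\in\mathcal F$, let $Q_T$ be the law in which each $j\in T$ has rate $p_j/\tau$, where

$$p_j=\max\{b_j(\tau),\tau x_j\}.$$

Elements outside $T$ keep their rates. If $p_j>\tau x_j$, then $x_j>1/(3nc_j)$, and (15) gives

$$\frac{p_j^2}{\tau x_j}\le CLc_j,\qquad C=27\beta^2/\delta.\tag{16}$$

Let $n_j$ be the number of offers of $j$ during $[0,\tau]$. The likelihood ratio is

$$Z_T=\frac{dQ_T}{dP}=\prod_{j\in T}\Big(\frac{p_j}{\tau x_j}\Big)^{n_j}e^{\tau x_j-p_j}.$$

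Under $Q_T$, the mean of $\ln Z_T$ is $\sum_{j\in T}D(p_j,\tau x_j)$. By the definition of $\psi$, this is at most $\sum_{j\in T}Lc_j\le L$. Its variance is $\sum_{j\in T}p_j\ln^2(p_j/(\tau x_j))$. This is at most $CL$, by (16) and the inequality $\ln^2z\le z$ for $z\ge1$. Chebyshev's inequality gives

$$Q_T\big[Z_T>e^{(1+\delta)L}\big]=O(1/L).\tag{17}$$

Let $Z'_T=Z_T$ when $Z_T\le e^{(1+\delta)L}$, and $Z'_T=0$ otherwise. Then $\mathbb E_PZ'_T=1-O(1/L)$. The Poisson generating function and (16) give

$$\mathbb E_P[Z_TZ_U]=\exp\Big(\sum_{j\in T\cap U}\frac{(p_j-\tau x_j)^2}{\tau x_j}\Big)\le e^{CL\,c(T\cap U)}.$$

Thus $\mathbb E_P[Z'_TZ'_U]\le1+O(1/L)$ if $c(T\cap U)<\rho$. For every pair, this expectation is at most $e^{(1+\delta)L}$.

Let $\mathcal G\subseteq\mathcal F$ satisfy $|\mathcal G|\ge n^{-3}|\mathcal F|$. Denote by $\bar Z$ and $\bar Z'$ the averages of $Z_T$ and $Z'_T$ over $\mathcal G$. The round is of the second kind, so at most an $n^3\omega$ fraction of the ordered pairs in $\mathcal G$ have $c(T\cap U)\ge\rho$. Consequently,

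$$\mathbb E_P(\bar Z')^2\le1+O(1/L)+n^3e^{-\delta L}=1+o(1).$$

We also have $\mathbb E_P\bar Z'=1-o(1)$, $\bar Z\ge\bar Z'$ and $\mathbb E_P\bar Z=1$. Hence

$$\mathbb E_P|\bar Z-1|=o(1).\tag{18}$$

*Step 4: the lower bound.* Let $Q$ denote the following experiment. Choose $T\in\mathcal F$ uniformly, and run the round up to time $\tau$ with offers drawn from $Q_T$.

For each $j$ with $x_j\ge n^{-3}$, apply (18) to $\mathcal G=\{T\in\mathcal F:j\in T\}$. This gives

$$\mathbb E_P\,\sigma_j(\tau)=\mathbb E_Q[\sigma_j(\tau)\mid j\in T]+o(\varepsilon).$$

Multiply by $m_j$ and sum. The remaining elements contribute $O(\kappa n^{-2})$ to either side, so

$$\mathbb E_P\,d(\tau)=\mathbb E_Q\sum_{j\in T}c_j\sigma_j(\tau)+o(\varepsilon).\tag{19}$$

Call a time *good* if the round has neither halted nor refuted $T$ by then. By (12) and (18) with $\mathcal G=\mathcal F$, halting has $Q$-probability $o(1)$. By (17), refuting $T$ has $Q$-probability at most $O(1/L)+e^{(1+\delta)L}q=o(1)$. So $\tau$, and hence every earlier time, is good with $Q$-probability $1-o(1)$.

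Let $H$ be the total cost of the accepted offers of elements of $T$, counting only those offers just before which the time was good. By Lemma 2, $H\le\eta+5\kappa=O(\varepsilon)$.

At a good time, (9) gives $c(T\setminus X)\le\delta$. The expected rate of increase of $H$ is then

$$\frac1\tau\sum_{j\in T\cap X}c_jp_j\ \ge\ \frac1\tau\Big(\sum_{j\in T}c_jb_j(\tau)-3\beta\delta\varepsilon\Big).$$

The expression in parentheses is $O(\varepsilon)$. Integrating over $[0,\tau]$ and averaging over $T$, we obtain

$$\mathbb E_QH\ge\sum_jm_jb_j(\tau)-3\beta\delta\varepsilon-o(\varepsilon).$$

If $\tau$ is good, then (9) gives $\sum_{j\in T}c_j\sigma_j(\tau)\ge c(T\cap S)\ge H$. Both this sum and $H$ are always $O(\varepsilon)$ in absolute value. Therefore (19) yields

$$\mathbb E_P\,d(\tau)\ge\sum_jm_jb_j(\tau)-3\beta\delta\varepsilon-o(\varepsilon).$$

We integrate this inequality over $[\delta,1-2\delta]$ and use (11) on $[0,\delta]$. By (15), the omitted intervals account for at most $9\beta\delta\varepsilon$ of $\sum_jm_j\int_0^1b_j$. Hence

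$$\mathbb E\int_0^{1-2\delta}d(t)\,dt\ge(1-15\delta)\beta\varepsilon-o(\varepsilon).$$

This contradicts (13), since $A=(1-16\delta)\beta\varepsilon$. ∎

## 5. Hard instances

We use unit costs and an integer budget $k$. Put $p=k/n$ and $L=\ln(n(N+1))$. For a finite set $\Delta$ of positive numbers, define

$$h(w)=\min_{\lambda\in\Delta}\frac{L+(e^\lambda-1)pw}{\lambda-(e^\lambda-1)p},\qquad w\ge0.$$

We shall choose $k$ and $\Delta$ so that the denominators are positive, all slopes are at most $1/2$, and $h(k)<k$.

Let $w^*$ satisfy $h(w^*)=k$. Put

$$a(w)=\frac1k\exp\Big(-\int_0^w\frac{dv}{k-h(v)}\Big)\quad\text{for }w<w^*,$$

and $a(w)=0$ for $w\ge w^*$. The integral diverges at $w^*$. The function $-a'=a/(k-h)$ has logarithmic derivative $-(1-h')/(k-h)$ almost everywhere on $[0,w^*)$, so it also decreases to zero. Thus $a$ is nonincreasing, convex and continuously differentiable.

Define $\varphi$ by

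$$\varphi(z)=1-z/k\quad(0\le z\le h(0)),\qquad\varphi(w+h(w))=(k-h(w))\,a(w)\quad(w\ge0).$$

Differentiation gives $\varphi'(w+h(w))=-a(w)$. Hence $\varphi$ is nonnegative, nonincreasing, convex and continuously differentiable. For $0\le u\le k$ and $w\ge0$, let

$$R(u,w)=\begin{cases}\varphi(u+w),&u\le h(w),\\(k-u)\,a(w),&u>h(w).\end{cases}$$

Finally, for a set $O$ of $k$ elements, let $f_O(S)=1-R(|S\cap O|,|S\setminus O|)$.

**Theorem 3.** *For $N\ge n\ge2$, we have $\alpha(n,N)\le1-e^{-1}+O(\sqrt{\ln N/n})$. If $\ln N/\ln n\to\infty$ and $\ln N=o(n)$, then*

$$\alpha(n,N)\le1-e^{-1}+(\beta/e+o(1))\sqrt{\ln N/n}.$$

*Both bounds hold even for unit costs.*

**Proof.** On the curve $u=h(w)$, the two expressions for $R$ agree, and both have gradient $(-a(w),-a(w))$. In each region, both partial derivatives are nonpositive and nondecreasing in both variables. The same is therefore true on the whole domain. Thus $f_O$ is nondecreasing and submodular. Moreover, $f_O(\emptyset)=0$, $f_O\le1$ and $f_O(O)=1$.

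Choose $O$ uniformly at random, and let $f_0(S)=1-\varphi(|S|)$. Fix a set $S$, and put $z=|S|$ and $u=|S\cap O|$. Hoeffding's comparison [8, Theorem 4] states that sampling without replacement gives no larger expectation of a convex function of the sum than sampling with replacement. Hence

$$\mathbb Ee^{\lambda u}\le\exp\big((e^\lambda-1)pz\big).$$

If $f_O(S)\ne f_0(S)$, then $u>h(z-u)$. Equivalently, $\lambda u>L+(e^\lambda-1)pz$ for some $\lambda\in\Delta$. Each of these events has probability at most $e^{-L}$. They are upper tails of the same variable, so their union also has probability at most $e^{-L}$.

Fix the random bits of an algorithm and run it on $f_0$. With probability at least $1-(N+1)e^{-L}=1-1/n$, the functions $f_O$ and $f_0$ agree on all its queries and on its output. In that case the algorithm obtains at most $1-\varphi(k)$ on $f_O$.

The definition of $\varphi$ gives $-\varphi'(z)/\varphi(z)\le1/(k-h(z))$ for $z\le k$. Averaging over the random bits, we conclude that

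$$\alpha(n,N)\le1-\exp\Big(-\int_0^1\frac{d\tau}{1-h(\tau k)/k}\Big)+\frac1n.\tag{20}$$

Put $\varepsilon=\sqrt{L/n}$, and note that $L\le3\ln N$. The first assertion is trivial if $\varepsilon>1/20$. Otherwise take $\Delta=\{1\}$ and $k=\lceil\sqrt{nL}\rceil$. Then $p\le2\varepsilon\le1/10$, the slope of $h$ is less than $1/2$, and

$$h(k)/k\le2L/k+3p\le8\varepsilon.$$

Now (20) gives the first assertion.

For the second assertion, fix $\mu>0$ and $\Delta$, and take $k=\lceil\sqrt{\mu nL}\rceil$. Then $p\to0$, and the conditions on $h$ hold for large $n$. Uniformly for $\tau\in[0,1]$,

$$\frac{h(\tau k)}k=(1+o(1))\frac{\varepsilon}{\sqrt\mu}\,\min_{\lambda\in\Delta}\frac{1+(e^\lambda-1)\mu\tau}{\lambda}.$$

Let $\Delta$ increase through the positive rationals. By (3) and dominated convergence, the integral of the minimum tends to $\int_0^1\psi(\mu\tau)\,d\tau$. By (4), for every $\delta>0$ we can therefore fix $\mu$ and $\Delta$ so that the integral in (20) is at most $1+(\beta+\delta+o(1))\varepsilon$. Since $L=(1+o(1))\ln N$ and $1/n=o(\varepsilon)$, the second assertion follows. ∎

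## References

[1] E. Arias-Castro, N. Verzelen, Community detection in dense random networks, *Ann. Statist.* 42 (2014) 940–969.

[2] N. Buchbinder, M. Feldman, J. Naor, R. Schwartz, Submodular maximization with cardinality constraints, *Proc. SODA*, 2014, pp. 1433–1452.

[3] U. Feige, A threshold of $\ln n$ for approximating set cover, *J. ACM* 45 (1998) 634–652.

[4] U. Feige, V. Mirrokni, J. Vondrák, Maximizing non-monotone submodular functions, *SIAM J. Comput.* 40 (2011) 1133–1153.

[5] M. Feldman, J. Naor, R. Schwartz, A unified continuous greedy algorithm for submodular maximization, *Proc. FOCS*, 2011, pp. 570–579.

[6] M. Feldman, Z. Nutov, E. Shoham, Practical budgeted submodular maximization, arXiv:2007.04937.

[7] Y. Filmus, R. Schwartz, A.V. Smal, Separating coverage and submodular: maximization subject to a cardinality constraint, *Proc. IPCO*, 2025.

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963) 13–30.

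[9] Z. Jiang, S. Chen, H. Zhang, W. Yang, S. Chen, Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization, arXiv:2612.21633.

[10] S. Khuller, A. Moss, J. Naor, The budgeted maximum coverage problem, *Inform. Process. Lett.* 70 (1999) 39–45.

[11] A. Kulik, R. Schwartz, H. Shachnai, A refined analysis of submodular greedy, *Oper. Res. Lett.* 49 (2021) 507–514.

[12] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Mach. Learn.* 2 (1988) 285–318.

[13] G.L. Nemhauser, L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, *Math. Oper. Res.* 3 (1978) 177–188.

[14] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions—I, *Math. Programming* 14 (1978) 265–294.

[15] S. Sahni, Approximate algorithms for the 0/1 knapsack problem, *J. ACM* 22 (1975) 115–124.

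[16] M. Sviridenko, A note on maximizing a submodular set function subject to a knapsack constraint, *Oper. Res. Lett.* 32 (2004) 41–43.

[17] J. Vondrák, Symmetry and approximability of submodular maximization problems, *SIAM J. Comput.* 42 (2013) 265–304.
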